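\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_P}
\newcommand{\Op}{O_P}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\nn}[1]{\|#1\|_n}

\title{A Short Proof of Asymptotic Normality in Partially Linear Models under Dependent Data with Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{brownPLM} showed that Robinson's estimator in a partially linear model is $\sqrt n$-consistent and asymptotically normal when the data are stationary and $\beta$-mixing and both nuisance regressions are fitted by deep neural networks (DNNs) on the full sample. I give a short proof of this theorem, under slightly weaker assumptions. The proof rests on one bound for the sample inner product between a regression error and a network, obtained from Hoeffding's inequality and a union bound. This bound gives the first stage rate and also shows that the first stage has a negligible effect on the second. No convergence theorem for DNN estimators is imported, and the argument uses no localization, Rademacher complexity, contraction or chaining.
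\end{abstract}

\section{Introduction}\label{sec:intro}

The partially linear model of \citet{engle} and \citet{robinson} lets one estimate the effect of a treatment without specifying how the controls enter the regression. For an outcome $Y_t$, a scalar treatment $D_t$ and covariates $X_t$, the model is
\begin{equation}\label{eq:model}
Y_t=D_t\zeta_0+g_0(X_t)+u_t,\qquad \E[u_t\mid D_t,X_t]=0,
\end{equation}
with $g_0$ unknown. The aim is inference on $\zeta_0\in\R$ from the first $n$ terms of the strictly stationary sequence $Z_t=(Y_t,D_t,X_t)$. Lagged outcomes may appear among the covariates. Dependence is measured by the $\beta$-mixing coefficients
\[
\beta(m)=\sup_{k\in\N}\; d_{TV}\Big(P_{(Z_t)_{t\le k},\,(Z_t)_{t\ge k+m}}\,,\;P_{(Z_t)_{t\le k}}\otimes P_{(Z_t)_{t\ge k+m}}\Big),
\]
where $P_V$ is the law of $V$ and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\citet[Theorem 1]{brownPLM} proves that Robinson's estimator with DNN first stages is $\sqrt n$-consistent and asymptotically normal, with no sample splitting. His proof first takes $L^2(P_X)$ rates for the networks from a companion paper \citep{brownDNN}. It then verifies conditions modeled on \citet{csa}. The hard one is stochastic equicontinuity, which he obtains from a coupling of blocks, localization in two norms, the concentration inequality of \citet{bbm}, the vector contraction inequality of \citet{maurer}, and a complexity bound from the companion paper.

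I prove the same theorem without either step. The estimator sees the networks only through their values at $X_1,\dots,X_n$, so their population risk need never be considered. It is enough to show that the regression errors are nearly orthogonal, in sample, to the estimation error of every candidate network. For independent data one would condition on the covariates and apply Hoeffding's inequality. In a time series this conditioning can destroy the mean zero property of the errors, since $X_{t+1}$ may reveal $Y_t$. The same problem occurs inside a block of consecutive observations. It disappears if the sum is split into arithmetic progressions with a long step, because each progression is close in total variation to an independent sample. The split is made only in the proof, and the estimator is unchanged.

The paper relates to two strands of work. The first is inference after machine learning. There the first stage is usually controlled by cross-fitting \citep{dml,ciganovic}, by stability of the learner \citep{csa,caoleung}, or by a localized empirical process \citep{flm,brownPLM,chenchiang}. These approaches take a first stage rate as an input, whereas here that rate comes from the same bound that controls the second stage.

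The second strand supplies the techniques, none of which is new. Analyzing least squares in the sample norm, through the basic inequality and a weighted bound on the noise, is due to \citet{vdg90,vdg00}; see \citet{mvdg} for partially linear models. \citet{shahpeters} expand products of residuals in terms of in-sample errors to test conditional independence, and \citet{shishah} develop such a test for time series. Interlaced subsamples appear in \citet{modhamasry}, and \citet{barreragobet} use spaced subsamples to carry deviation inequalities for least squares over to $\beta$-mixing data. The comparison with a product law is that of \citet{eberlein}, and the count of rounded networks is a crude form of \citet[Theorem 12.2]{ab}. My contribution is to combine these so that a single lemma replaces both the first stage theory and the equicontinuity argument.

\medskip\noindent
\textbf{Notation:} For $x,y\in\R^n$, put $\ip{x}{y}=n^{-1}\sum_{t=1}^n x_ty_t$ and $\nn{x}^2=\ip{x}{x}$. Inside these symbols a function $h$ stands for the vector $(h(X_t))_{t\le n}$. I write $x_n\lesssim y_n$ for $x_n=O(y_n)$, and $x_n\asymp y_n$ if also $y_n\lesssim x_n$. The supremum norm on $[0,1]^d$ is $\|\cdot\|_\infty$.

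\section{Inference in Partially Linear Models}

The two nuisance regressions are treated together, with an index $j\in\{D,Y\}$. Let $R_{D,t}=D_t$ and $R_{Y,t}=Y_t$, and define
\[
f_j(X_t)=\E[R_{j,t}\mid X_t],\qquad e_{j,t}=R_{j,t}-f_j(X_t).
\]
Subtracting from \eqref{eq:model} its conditional mean given $X_t$ gives
\begin{equation}\label{eq:resid}
e_{Y,t}=\zeta_0e_{D,t}+u_t .
\end{equation}
At the true parameters, Robinson's moment function is therefore
\[
\psi_t=e_{D,t}^2\zeta_0-e_{D,t}e_{Y,t}=-e_{D,t}u_t,
\]
which has mean zero. Given first stage estimates $\hat f_j$ with residuals $\hat e_{j,t}=R_{j,t}-\hat f_j(X_t)$, the estimator is
\[
\hat\zeta=\frac{\ip{\hat e_D}{\hat e_Y}}{\nn{\hat e_D}^2},
\]
with an arbitrary value if the denominator vanishes.

\subsection{First Stage DNN Estimation}

The networks and their tuning are those of \citet{brownPLM}.

\subsubsection{DNN Architectures}

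Consider fully connected feedforward networks with $d$ inputs, $L$ hidden layers of widths $\mathbf H=(H_1,\dots,H_L)$, the ReLU activation $x\mapsto\max\{x,0\}$, and an affine output. Weights and biases are unrestricted. Let $\mathcal N(L,\mathbf H,B)$ be the set of functions $f$ on $[0,1]^d$ that are computed by such a network and satisfy $\|f\|_\infty\le B$.

\subsubsection{DNN Estimation}

Fix $p_D,p_Y\in\N$, $\kappa\in[0,1/2)$ and a sequence $B_n\ge2$ with $B_n\asymp n^\kappa$. Put
\[
a_D=\frac12\cdot\frac{d}{p_D+d},\qquad
a_Y=\Big(\frac12-\kappa\Big)\frac{d}{p_Y+d},\qquad a=\max\{a_D,a_Y\}.
\]
The sieves, which depend on $n$, are $\F_D=\mathcal N(L_D,\mathbf H_D,2)$ and $\F_Y=\mathcal N(L_Y,\mathbf H_Y,B_n)$, where
\begin{equation}\label{eq:arch}
L_j\asymp\log n,\qquad H_{j,l}\asymp n^{a_j}\log^2n\quad\text{uniformly in }l.
\end{equation}
The first stage estimates are any measurable $\hat f_j\in\F_j$ that minimize the squared error up to a random tolerance $\theta_n\ge0$:
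\begin{equation}\label{eq:fhat}
\nn{R_j-\hat f_j}^2\le\inf_{f\in\F_j}\nn{R_j-f}^2+\theta_n .
\end{equation}

\begin{assumption}\label{as:data}\leavevmode
\begin{enumerate}
\item $\{Z_t\}_{t\in\N}$ is strictly stationary, and $\beta(m)\le C'e^{-Cm}$ for some $C,C'>0$.
\item $|D_t|\le1$ and $X_t\in[0,1]^d$.
\item For $j\in\{D,Y\}$, the function $f_j$ and its partial derivatives of order at most $p_j-1$ are continuous on $[0,1]^d$ and bounded by one in absolute value.
\end{enumerate}
\end{assumption}

The unit cube is only a normalization. An affine change of the inputs handles any other box, because the proof uses the bound one for $f_j$ itself but not for its derivatives.

\subsection{Asymptotic Properties of $\hat\zeta$}

The remaining conditions identify $\zeta_0$, balance smoothness against the growth of $B_n$, and restrict the tails of the outcome.

\begin{assumption}\label{as:inf}\leavevmode
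\begin{enumerate}
\item $\E[e_{D,t}^2]>0$.
\item $\displaystyle\min\Big\{\frac12\cdot\frac{p_D}{p_D+d},\ \Big(\frac12-\kappa\Big)\frac{p_Y}{p_Y+d}\Big\}>\frac14$ \ and \ $\displaystyle\kappa<\frac14\cdot\frac{p_D-d}{p_D+d}$.
\item $\E|Y_t|^{2+\delta}<\infty$ for some $\delta>0$, and $\E\big[Y_t^2\one\{|Y_t|>B_n\}\big]=o(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Assumptions 1 and 2 of \citet{brownPLM} imply these. He requires $o(n^{-1})$ in (iii). He also imposes a continuous distribution for $X_t$, a further upper bound on $\kappa$, and $\Prob(\max_{t\le n}|Y_t|\ge B_n)\to0$, none of which is used here.

Assumption \ref{as:inf}(ii) enters only through the inequalities
\begin{equation}\label{eq:window}
\frac{d}{4p_j}<a_j<\frac14-\kappa,\qquad j\in\{D,Y\}.
\end{equation}
The lower bounds restate its first condition. The upper bounds follow from the identities $a_D=\frac14-\frac14\cdot\frac{p_D-d}{p_D+d}$ and $a_Y=\frac12-\kappa-a_Yp_Y/d$. The lower bounds make the networks large enough to approximate $f_j$, and the upper bounds keep them too small to fit the noise.

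\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data} and \ref{as:inf} hold, let the sieves satisfy \eqref{eq:arch}, and let $\hat f_D,\hat f_Y$ satisfy \eqref{eq:fhat} with $\theta_n=\op(n^{-1/2})$. Then $\nn{\hat e_D}>0$ with probability tending to one, and:
\begin{enumerate}
\item $\hat\zeta-\zeta_0=\Op(n^{-1/2})$;
\item $\mathrm{Var}\big[n^{-1/2}\sum_{t=1}^n\psi_t\big]$ converges to a finite limit $\sigma^2$, and when $\sigma^2>0$,
\[
\sqrt n\,(\hat\zeta-\zeta_0)\overset{d}{\to}N\big(0,\ \E[e_{D,t}^2]^{-2}\sigma^2\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}. It shows that each sample second moment of the fitted residuals $(\hat e_D,\hat e_Y)$ is within $\op(n^{-1/2})$ of the same moment of the true errors $(e_D,e_Y)$. Thus $\hat\zeta$ behaves like the least squares slope in the infeasible regression \eqref{eq:resid}.

\section{Conclusion}

Brown's theorem follows from one in-sample bound on the regression errors, together with the inequality that defines least squares. The networks enter only through their pseudo-dimension and their approximation error. The same proof therefore applies to any sieves of continuous functions that are bounded by $B_n$ and have the two properties in Lemma \ref{lem:net}.

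\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}

Two lemmas precede the proof. The first records two deterministic properties of the sieves, and the second is the main estimate. The assumptions of the theorem are in force throughout, and $n$ is taken sufficiently large.

Given a class $\F$ and pairs $(x_i,y_i)_{i\le m}$, call $(\one\{f(x_i)>y_i\})_{i\le m}$ the pattern of $f\in\F$. The pseudo-dimension of $\F$ is the largest $m$ such that, for some $m$ pairs, all $2^m$ patterns occur. I use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ \citep[Section 1]{bhlm}.
\item Let $f\in C^s([0,1]^d)$ for an integer $s\ge1$. For every $N\in\N$, some ReLU network with width at most $C_1N\log(8N)$ and depth at most $C_2$ is within $C_3N^{-2s/d}$ of $f$ in $\|\cdot\|_\infty$. The constants do not depend on $N$ \citep[Theorem 1.1, with $L=1$]{lsyz}.
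\item A class of pseudo-dimension at most $v$ has at most $(m+1)^v$ patterns on any $m$ pairs \citep{sauer}.
\item If $\xi_1,\dots,\xi_m$ are independent and centered, and each takes values in an interval of length $2B$, then for $c\in\R^m$ and $\lambda>0$,
\[
\Prob\Big(\Big|\sum_i c_i\xi_i\Big|>\lambda\Big(\sum_ic_i^2\Big)^{1/2}\Big)\le2e^{-\lambda^2/(2B^2)}
\]
\citep[Theorem 2]{hoeffding}.
\item Let $\{\psi_t\}$ be strictly stationary and centered, with $\E|\psi_t|^{2+\delta}<\infty$ for some $\delta>0$. Suppose its strong mixing coefficients satisfy $\sum_m\alpha(m)^{\delta/(2+\delta)}<\infty$. Then the variance of $n^{-1/2}\sum_{t\le n}\psi_t$ has a finite limit $\sigma^2$, and if $\sigma^2>0$ this normalized sum converges in law to $N(0,\sigma^2)$ \citep[Theorem 18.5.3]{il}.
\end{enumerate}

\subsection{Size and Accuracy of the Sieves}

\begin{lemma}\label{lem:net}\leavevmode
\begin{enumerate}
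\item Both sieves have pseudo-dimension at most $v_n$, where $1\le v_n\lesssim n^{2a}\log^7n$.
\item For $j\in\{D,Y\}$ there are $f_j^*\in\F_j$ with $\|f_j^*-f_j\|_\infty=o(n^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:arch}, each architecture has $O(n^{2a}\log^5n)$ parameters and $O(\log n)$ layers, so (F1) gives (i).

By \eqref{eq:window}, $p_j>d\ge1$. Hence $s=p_j-1$ satisfies $s\ge1$ and $2s\ge p_j$. Apply (F2) to $f_j$ with $N=\lceil n^{a_j}\rceil$. The resulting network $f_j^*$ has error $O(n^{-a_jp_j/d})$, which is $o(n^{-1/4})$ by \eqref{eq:window}. Its width is $O(n^{a_j}\log n)$ and its depth is bounded. It therefore fits the architecture \eqref{eq:arch} once we add zero units and layers that copy the nonnegative outputs of its last hidden layer. Finally $\|f_j^*\|_\infty\le1+o(1)\le2$, so $f_j^*\in\F_j$.
\end{proof}

\subsection{In-Sample Orthogonality}

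\begin{lemma}\label{lem:key}
Let $\Hc_k=\{f-f_k:f\in\F_k\}$. Then
\[
S_n:=\max_{j,k\in\{D,Y\}}\ \sup_{h\in\Hc_k}\ \frac{|\ip{e_j}{h}|}{\nn{h}+n^{-1/4}}=\op(n^{-1/4}).
\]
\end{lemma}

\begin{proof}
Fix $j$ and $k$.\footnote{The set $\Hc_k$ lies in the separable space $C([0,1]^d)$, and the expressions defining $S_n$ and the events $A_I$ are continuous in $h$. They are thus determined by countably many $h$, and so are measurable.}

\smallskip\noindent\emph{Truncation.} Let $\bar R_t=R_{j,t}\one\{|R_{j,t}|\le B_n\}$ and $\xi_t=\bar R_t-\E[\bar R_t\mid X_t]$, so that $|\xi_t|\le2B_n$. Subtracting a conditional mean does not increase a second moment, so
\[
\E\nn{e_j-\xi}^2\le\E\big[R_{j,t}^2\one\{|R_{j,t}|>B_n\}\big]=o(n^{-1/2}).
\]
Here we used Assumption \ref{as:inf}(iii) for $j=Y$; for $j=D$ the expectation is zero. Thus $\nn{e_j-\xi}=\op(n^{-1/4})$. Since $|\ip{e_j-\xi}{h}|\le\nn{e_j-\xi}\nn{h}$, it suffices to bound the supremum with $\xi$ in place of $e_j$.

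Put $\lambda=B_n\sqrt{10v_n\log n}$. For $I\subseteq\{1,\dots,n\}$, let $A_I$ be the event that
\begin{equation}\label{eq:AI}
\Big|\sum_{t\in I}\xi_th(X_t)\Big|\le\lambda\bigg[\Big(\sum_{t\in I}h(X_t)^2\Big)^{1/2}+2\bigg]\qquad\text{for all }h\in\Hc_k .
\end{equation}
This event depends only on $(Z_t)_{t\in I}$.

\smallskip\noindent\emph{Independent observations.} We first show that $\Prob(A_I^c)\le2/n$ if the law of $(Z_t)_{t\in I}$ is replaced by the product of its marginals. Condition on $(X_t)_{t\in I}$. The $\xi_t$, $t\in I$, are then independent and centered, and each lies in an interval of length $2B_n$.

For $h=f-f_k\in\Hc_k$, round $h(X_t)$ up to $c_t=\lceil nh(X_t)\rceil/n$. Since $|h|\le B_n+1\le n$, the vector $(c_t)_{t\in I}$ is determined by which of the inequalities
\[
f(X_t)>f_k(X_t)+i/n,\qquad t\in I,\quad i\in\mathbb Z,\quad |i|\le n^2,
\]
hold. There are fewer than $n^4$ inequalities, so by (F3) at most $n^{4v_n}$ vectors $c$ arise. By (F4) and a union bound, all of them satisfy $|\sum_Ic_t\xi_t|\le\lambda(\sum_Ic_t^2)^{1/2}$, except with probability at most $n^{4v_n}\cdot2n^{-5v_n}\le2/n$. In that case $|c_t-h(X_t)|\le1/n$ gives
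\[
\Big|\sum_{t\in I}\xi_th(X_t)\Big|\le\lambda\Big(\sum_{t\in I}c_t^2\Big)^{1/2}+2B_n\le\lambda\bigg[\Big(\sum_{t\in I}h(X_t)^2\Big)^{1/2}+1\bigg]+2B_n ,
\]
and \eqref{eq:AI} follows because $2B_n\le\lambda$.

\smallskip\noindent\emph{Dependent observations.} Let $q=\lceil\log^2n\rceil$, and partition $\{1,\dots,n\}$ into its residue classes $I_1,\dots,I_q$ modulo $q$. Successive indices in a class are $q$ apart. By the definition of $\beta$, making the last observation of a class independent of the earlier ones changes the joint law by at most $\beta(q)$ in total variation. By induction, the law of $(Z_t)_{t\in I_r}$ is within $|I_r|\beta(q)$ of the product of its marginals. Hence, for the actual data,
\[
\Prob\Big(\bigcup_{r=1}^qA_{I_r}^c\Big)\le\sum_{r=1}^q\Big(\frac2n+|I_r|\beta(q)\Big)=\frac{2q}{n}+n\beta(q)\to0 .
\]
Outside this event, summing \eqref{eq:AI} over the $q$ classes and dividing by $n$ gives
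\[
|\ip{\xi}{h}|\le\frac{q\lambda}{\sqrt n}\big(\nn{h}+2n^{-1/2}\big)\qquad\text{for all }h\in\Hc_k .
\]
This proves the lemma, since $2n^{-1/2}\le n^{-1/4}$ and, by Lemma \ref{lem:net}(i) and \eqref{eq:window},
\[
q\lambda/\sqrt n\lesssim n^{\kappa+a-1/2}\log^6n=o(n^{-1/4}).\qedhere
\]
\end{proof}

\bigskip
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\hat h_j=\hat f_j-f_j$ and $h_j^*=f_j^*-f_j$. Both belong to $\Hc_j$, and $\hat e_j=e_j-\hat h_j$. By \eqref{eq:fhat}, $\nn{e_j-\hat h_j}^2\le\nn{e_j-h_j^*}^2+\theta_n$. Expanding the squares and applying Lemmas \ref{lem:net}(ii) and \ref{lem:key},
\begin{align*}
\nn{\hat h_j}^2
&\le\nn{h_j^*}^2+2\ip{e_j}{\hat h_j}-2\ip{e_j}{h_j^*}+\theta_n\\
&\le\nn{h_j^*}^2+2S_n\big(\nn{\hat h_j}+\nn{h_j^*}+2n^{-1/4}\big)+\theta_n
=2S_n\nn{\hat h_j}+\op(n^{-1/2}).
\end{align*}
Since $2S_n\nn{\hat h_j}\le\frac12\nn{\hat h_j}^2+2S_n^2$, it follows that $\nn{\hat h_j}=\op(n^{-1/4})$.

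Now let $j,k\in\{D,Y\}$. Lemma \ref{lem:key} gives $\ip{e_j}{\hat h_k}=\op(n^{-1/2})$, and the Cauchy--Schwarz inequality gives $\ip{\hat h_j}{\hat h_k}=\op(n^{-1/2})$. Therefore
\[
\ip{\hat e_j}{\hat e_k}-\ip{e_j}{e_k}=\ip{\hat h_j}{\hat h_k}-\ip{e_j}{\hat h_k}-\ip{e_k}{\hat h_j}=\op(n^{-1/2}).
\]
In particular $\nn{\hat e_D}^2\to\E[e_{D,t}^2]>0$ in probability, by the ergodic theorem. Using \eqref{eq:resid}, with probability tending to one,
\begin{equation}\label{eq:linear}
\sqrt n\,(\hat\zeta-\zeta_0)
=\frac{\sqrt n\,\ip{\hat e_D}{\hat e_Y-\zeta_0\hat e_D}}{\nn{\hat e_D}^2}
=\frac{-n^{-1/2}\sum_{t=1}^n\psi_t+\op(1)}{\E[e_{D,t}^2]+\op(1)} .
\end{equation}

The variable $\psi_t=-e_{D,t}u_t$ is centered, and $|\psi_t|\le2(|Y_t|+1+2|\zeta_0|)$, so it has a finite moment of order $2+\delta$. It is a fixed function of $Z_t$, so its strong mixing coefficients are at most $\beta(m)$. Thus (F5) applies and the limit $\sigma^2$ exists. By Chebyshev's inequality the last numerator in \eqref{eq:linear} is $\Op(1)$, which proves (i). When $\sigma^2>0$, (F5) and Slutsky's lemma give the limit law in (ii).
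\end{proof}

\end{document}
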